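\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bPhi}{\bar\Phi}
\newcommand{\bPsi}{\bar\Psi}

\begin{document}

\title{A Square-Root Law for Wavelet Compressed Sensing Under Worst-Case Entrywise Sampling Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In compressed sensing (CS), $O(K\log(eN/K))$ random measurements recover a signal of length $N$ that is $K$-sparse in any fixed orthonormal basis. We show that polynomially more can be needed when each entry of the sampling matrix has an unknown worst-case relative error of size $\delta$. For Haar and Daubechies bases of full depth and $K\ge2$, every matrix with $M$ rows and every decoder has worst-case relative error at least $c\min\{1,\delta(1+\sqrt{KN}/M)\}$, where $c$ depends on the filter length. If $K\ge N^\alpha$ for a fixed $\alpha>0$ and $\delta$ is small, the number of measurements needed to reduce the error to a fixed large multiple of $\delta$ has exact order $\min\{N,\sqrt{KN}\log N\}$. For the upper bounds we construct a sparse random matrix that does not depend on the basis and is decoded by linear programming. In any fixed orthonormal basis, it has error $O(\delta)$ with $O(\sqrt{KN}\log N)$ rows, and error $O(\delta+\delta\sqrt{KN}\log^2N/M)$ with $M\ge CK\log^2N$ rows. We also show that, in the canonical basis, the factor $\sqrt{KN}/M$ reappears in the product of the sampling and representation errors.
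\end{abstract}

\section{Introduction}

One attraction of compressed sensing (CS) is that the sampling matrix can be chosen without regard to the representation matrix. A random matrix with $O(K\log(eN/K))$ rows stably recovers the $K$-sparse signals of any fixed orthonormal basis of $\R^N$ \cite{CT,BDDW}. A physical sampler, however, realizes its weights only to within a tolerance. These errors act on the samples of the signal, which may all be nonzero even if the signal has two nonzero coefficients. Their effect can therefore depend strongly on the basis.

Matrix uncertainty has been studied from several directions. Liu \cite{Liu} modeled errors in the sampling matrix and in the dictionary together. He penalized them through the second moment of the total error, and stated a sufficient number of measurements that grows logarithmically with $N$. Herman and Strohmer \cite{HS} bounded the error of basis pursuit in terms of the perturbation of the sensing matrix on sets of $K$ columns. Related perturbation bounds are in \cite{HN,Chi,ACP}. Rosenbaum and Tsybakov \cite{RT} treated entrywise bounded errors in the matrix that acts directly on the sparse vector, and \cite{KMZ} treated independent random errors. These works analyze recovery for a given matrix or ensemble. They do not determine what the best sampling matrix can achieve for a given dictionary. The closest phenomenon that we know of in the literature is for Poisson noise. There Jiang, Raskutti and Willett \cite{JRW} obtained basis-dependent minimax bounds, by placing sparse components on a constant background, for shifted restricted isometries.

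This paper takes the two-matrix model of \cite{Liu}, allows a worst-case relative error $\delta$ in each sampling weight, and optimizes over all sampling matrices and decoders. For wavelet bases of full depth and $K\ge2$, the best relative error from $M\ge CK\log^2N$ measurements is $\min\{1,\delta(1+\sqrt{KN}/M)\}$, up to a factor $O(\log^2N)$. For $K\ge N^\alpha$ and small $\delta$ we also settle the logarithm at the threshold: an error of a fixed large multiple of $\delta$ takes $\Theta(\min\{N,\sqrt{KN}\log N\})$ measurements, and no orthonormal basis takes more. In particular, no change of penalty or algorithm can give error $O(\delta)$ for these wavelets at the classical sampling rate.

Section \ref{s2} sets up the signal model. Section \ref{s3} proves the lower bounds, and Section \ref{s4} constructs the sampling matrix and its decoder. Section \ref{s5} combines the bounds for two dictionaries, and Section \ref{s6} concludes.

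\section{Sparse Signal Model With Entrywise Errors}\label{s2}

As in \cite{Liu}, the measurements are
\begin{equation}\label{model}
y=(\bPhi+E_1)\Psi\theta+\zeta,\qquad \Psi=\bPsi+E_2 .
\end{equation}
Here $\bPhi\in\R^{M\times N}$ is the nominal sampling matrix, $\bPsi$ is a known orthogonal matrix, and $\zeta$ is additive noise. With $\bar A=\bPhi\bPsi$, the sensing matrix is $\bar A+E$, where
\begin{equation}\label{total}
E=\bPhi E_2+E_1\bPsi+E_1E_2 .
\end{equation}
Absolute values of vectors and matrices, and inequalities between them, are taken entrywise. We assume
\begin{equation}\label{tol}
|E_1|\le\delta|\bPhi|,\qquad \|E_2\|_{2\to2}\le\tau,\qquad \delta,\tau\in[0,1].
\end{equation}
The first condition is the componentwise error model of numerical linear algebra \cite{OP}. Zero weights are exact, and the errors in the other weights are arbitrary within the tolerance.

Throughout, $2\le K\le N$. Let $R_\Psi(M,K,\delta)$ be the infimum of all $R$ for which some $M\times N$ matrix $\bPhi$ and some map $\mathcal D$ satisfy
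\[
\|\mathcal D((\bPhi+E_1)\Psi\theta)-\theta\|_2\le R\|\theta\|_2
\]
for all $K$-sparse $\theta$ and all $|E_1|\le\delta|\bPhi|$. In this definition there is no additive noise, and both $\bPhi$ and $\mathcal D$ may depend on the true dictionary $\Psi$.

An orthogonal matrix is of \emph{wavelet type with width $b$} if one column is $N^{-1/2}\one$, and at least $N/(2b)$ other columns have pairwise disjoint supports of size at most $b$. Suppose that $N\ge b$ is a power of two. Then the periodized Daubechies basis with filter length $b$, decomposed to full depth, is of this type. Its coarsest scaling vector is constant, and $\lfloor N/b\rfloor$ of its finest wavelets have disjoint supports. The Haar basis is the case $b=2$.

Logarithms are natural unless marked, $t_+=\max\{t,0\}$, and $\bPhi_i$ is row $i$ of $\bPhi$. The letters $c,C$ denote positive absolute constants, and $c_b,C_b$ may depend on $b$. Their values can change from line to line.

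\section{Limits of Robust Sparse Signal Recovery}\label{s3}

\subsection{Classical sampling matrices}

A large signal gives the matrix error room to conceal a second signal. The next lemma expresses this through the backward error construction of Oettli and Prager \cite{OP}.

\begin{lemma}[concealment]\label{hide}
Let $\theta^0\ne0$ and $v$ be supported in a common set of size $K$, and suppose that $|\bPhi\Psi v|\le|\bPhi||\Psi\theta^0|$. Then every decoder for $\bPhi$ has worst-case relative error at least $\frac13\min\{1,\delta\|v\|_2/\|\theta^0\|_2\}$.
\end{lemma}

\begin{IEEEproof}
Put $(E_1)_{ij}=\gamma_i|\bPhi_{ij}|\operatorname{sign}(\Psi\theta^0)_j$. By hypothesis, $\gamma_i\in[-\delta,\delta]$ can be chosen so that $E_1\Psi\theta^0=\delta\bPhi\Psi v$. Then $\theta^0$ with error $E_1$ and $\theta^0+\delta v$ with no error give the same measurements. A decoder with relative error $R$ must therefore satisfy $\delta\|v\|_2\le R(2\|\theta^0\|_2+\delta\|v\|_2)$.
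\end{IEEEproof}

For example, let all entries of $\bPhi$ be $\pm1$, and let $\Psi$ be of wavelet type. Take $\Psi\theta^0=N^{-1/2}\one$, and let $\Psi v$ be $\sqrt{N/b}$ times a short atom. The lemma gives relative error at least $\frac13\min\{1,\delta\sqrt{N/b}\}$, however many rows there are. Sparse rows collect less error from the constant background, but more of them are needed to cover all coordinates.

\subsection{Arbitrary sampling matrices}

\begin{theorem}[necessary condition]\label{lower}
Put
\[
X=\frac{\sqrt{KN}}{M},\qquad Y=\frac{\min\{N,\sqrt{KN}\log K\}}{M}.
\]
(a) If $\Psi$ is of wavelet type with width $b$, then
\[
R_\Psi(M,K,\delta)\ge c_b\min\{1,\ \delta(1+X+\sqrt Y)\}.
\]
(b) If $\Psi=I+\tau N^{-1/2}\one e_1^T$, then $R_\Psi(M,K,\delta)\ge c\min\{1,\delta\tau X\}$.
\end{theorem}

\begin{IEEEproof}
Rescaling a row changes nothing, and replacing a zero row can only help. We may thus assume that $\|\bPhi_i\|_1=1$ for all $i$. Let $\psi_1,\dots,\psi_n$ be the disjointly supported atoms. In (b) these are $e_2,\dots,e_N$. We identify a vector in $\R^n$ with a coefficient vector on these atoms. Define
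\[
B_{ij}=|\bPhi_i||\psi_j| .
\]
Since $\sum_j|\psi_j|\le\one$, each row of $B$ has sum at most one. Also $|\bPhi\Psi v|\le B|v|$. It is enough to obtain each of the terms $1$, $X$ and $\sqrt Y$ separately. The first follows from Lemma \ref{hide} with $v=\theta^0$.

\emph{Step 1: many small coefficients.} We use the first step of the Beck--Fiala argument \cite{BF}. Let $k=\min\{n,K-1\}$, and let $S$ index the $k$ columns of $B$ with the smallest sums. These columns have total sum at most $kM/n$. So fewer than $k/2$ rows have sum greater than $2M/n$ on $S$. Consider the polytope of all $v\in[-1,1]^S$ for which $\bPhi\Psi v$ vanishes on those rows. At a vertex, the number of coordinates in $(-1,1)$ is at most the number of equations. A vertex $v$ therefore satisfies
\[
\|v\|_2^2\ge k/2,\qquad \|\bPhi\Psi v\|_\infty\le 2M/n .
\]
In (a), let $\theta^0$ select the constant atom, so that $|\bPhi||\Psi\theta^0|=N^{-1/2}\one$. Lemma \ref{hide}, applied to $nv/(2M\sqrt N)$, gives the term $X$. In (b), take $\theta^0=e_1$. Then $|\bPhi||\Psi\theta^0|\ge\tau N^{-1/2}\one$, and the same argument proves (b).

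\emph{Step 2: an amplitude that the matrix handles poorly.} It remains to obtain $\sqrt Y$ in (a). If $K\le(3b)^2$, then $\sqrt Y\le C_b(1+X)$. Otherwise, put
\[
k=\min\{n,\lfloor(K-1)/2\rfloor\},\qquad Q=\frac{\min\{n,\sqrt{kn}\log k\}}{100M}.
\]
Then $k\ge K/(3b)\ge\sqrt K$, so $Q\ge c_bY$. If $Q<1$, the first term suffices. If $Q>k^{1/4}$, then $X\ge Q/\log k\ge\sqrt Q/8$, and Step 1 suffices. Assume now that $1\le Q\le k^{1/4}$. In particular $n\ge100M$.

Let $a$ range over the powers of two in $[k^{-1/8},1]$. There are at least $(\log k)/8$ of them. Call an entry \emph{heavy} for $a$ if $B_{ij}>1/(a\sqrt n)$, and let $h_a$ count the heavy entries. The thresholds that one entry exceeds add up to at most twice that entry. Hence $\sum_a h_a/(a\sqrt n)\le2M$, and we can fix $a$ with
\begin{equation}\label{heavy}
h_a\le 16aM\sqrt n/\log k .
\end{equation}
Let $t=\lfloor Q/a^2\rfloor$. Draw $j_1,\dots,j_t$ independently and uniformly from $\{1,\dots,n\}$, and set $v=a\sum_l e_{j_l}$. Then
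\[
\|v\|_0\le t\le\sqrt k,\qquad \|v\|_2^2\ge Q/2,\qquad at/\sqrt n\le n^{-1/8}.
\]

The entries that are not heavy contribute to $\sqrt n(Bv)_i$ a sum of independent variables in $[0,1]$, with total mean at most $n^{-1/8}$. By Chernoff's bound, this sum exceeds 16 with probability at most $(en^{-1/8}/16)^{16}\le n^{-2}$. With probability at least $1-1/n$, therefore,
\begin{equation}\label{light}
(Bv)_i\le16n^{-1/2}+w_i\quad\text{for all }i,
\end{equation}
where $w_i$ is the contribution of the heavy entries.

\emph{Step 3: covering the heavy entries.} Put $r=\lceil a\sqrt k\rceil\le2a\sqrt k$. Let $S_i$ index the $r$ largest entries in row $i$, and let $\nu_i=\sum_{j\in S_i}B_{ij}^2$. For each row with $w_i>0$, define $u^i_j=w_iB_{ij}/\nu_i$ for $j\in S_i$, and $u^i_j=0$ elsewhere. Let $u$ be the entrywise maximum of these vectors, or zero if there are none. Then $Bu\ge w$ and $\|u\|_2^2\le\sum_iw_i^2/\nu_i$, where the sum is over the nonzero rows of $B$.

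The expected number of rows with $w_i>0$ is at most $th_a/n$. By (\ref{heavy}),
\[
\E\|u\|_0\le\frac{rth_a}{n}\le\frac{32kQM}{\sqrt{kn}\log k}\le0.32k .
\]
Write $\sum'_j$ for the sum over the heavy entries of row $i$. There are at most $a\sqrt n$ of them, so Cauchy--Schwarz gives
\[
\E w_i^2\le\frac{ta^2}{n}{\sum_j}'B_{ij}^2+\frac{t^2a^2}{n^2}\Big({\sum_j}'B_{ij}\Big)^2
\le\frac{2Q}{n}{\sum_j}'B_{ij}^2 .
\]
Every entry outside $S_i$ has $B_{ij}^2\le\nu_i/r$. It follows that
\[
\E\|u\|_2^2\le\frac{2Q}{n}\Big(M+\frac{h_a}{r}\Big)\le\frac{2QM}{n}+\frac{32QM}{\sqrt{kn}\log k}\le0.34 .
\]
By Markov's inequality and (\ref{light}), some outcome satisfies
\begin{equation}\label{cover}
\|u\|_0\le k,\qquad\|u\|_2\le1,\qquad Bv\le16n^{-1/2}\one+Bu .
\end{equation}

\emph{Step 4: adding the constant background.} We must prevent cancellation between the constant atom and the atoms used by $u$. The inequality $|1+z|\ge(1+|z|)/3$ can fail only if $1/2<|z|<2$. For each $j$, each of the at most $b$ nonzero coordinates of $\psi_j$ therefore excludes at most one choice of $u_j'\in\{u_j,4u_j,\dots,4^bu_j\}$. Take a choice that is not excluded, and define $\theta^0$ by $\Psi\theta^0=N^{-1/2}\one+\sum_ju_j'\psi_j$. Then $\|\theta^0\|_2\le1+4^b$ and
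\[
|\Psi\theta^0|\ge\tfrac13\Big(N^{-1/2}\one+\sum_ju_j|\psi_j|\Big).
\]
Together with (\ref{cover}) and $n\ge N/(2b)$, this gives $|\bPhi\Psi v|\le48\sqrt{2b}\,|\bPhi||\Psi\theta^0|$. The vectors $\theta^0$ and $v$ use at most $2k+1\le K$ atoms. Lemma \ref{hide}, applied to $v/(48\sqrt{2b})$, gives the term $\sqrt Y$.
\end{IEEEproof}

Knowing the matrix $P=\E(E^TE)$, as assumed in \cite{Liu}, does not by itself remove this obstruction. In Lemma \ref{hide}, let the sampling error take the values $0$, $E_1$ and $-E_1$ with equal probabilities. It has mean zero, and its whole distribution can be disclosed. One of the two signals still incurs the stated error with probability at least $1/3$. This example has dependent entries, and we make no claim about independent errors.

\section{Solution}\label{s4}

The proof of Theorem \ref{lower} suggests giving each signal amplitude its own rows, with a density proportional to that amplitude. Hashing at many densities is a known device in sketching \cite{IW,GSTV}. Our collision estimate develops the expander argument of \cite{BGIKS}. The separation of large and small coordinates is as in \cite{KW}, and the final net and decoding arguments follow \cite{BDDW,CRT}. The main task is to find one norm that bounds $\bPhi x$ from below and $|\bPhi||x|$ from above, in an arbitrary basis.

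\subsection{Sampling matrix}

Fix a design parameter $\mu\in[\sqrt{K/N},1]$. The construction uses a small absolute constant $\eta_0$ and large absolute constants $C_0,C_1$. Put $L=\log(eN/K)$ and $\lambda=C_1L$. Let $s$ be the least power of four with $s\ge16C_0^2K$, and let $\eta=2^{-J}$ be the power of two in $(\eta_0\mu/2,\eta_0\mu]$. For $C_1$ large we have $\log(e/\mu)\le J\le\lambda$.

The \emph{levels} are the powers of two $a\in[\eta,\sqrt s]$. Let $m_a$ be the least power of two with
\begin{equation}\label{ma}
m_a\ge\begin{cases}6\lambda/J+\lambda/a,&a\ge1,\\ \lambda2^{-l/4}+\sqrt{\lambda/l},&a=2^{-l}<1.\end{cases}
\end{equation}
Level $a$ has $sm_a/\eta$ rows, each of density $\rho_a=\eta a/s$. The densities in this level add up to $d_a=am_a$, which is a power of two.

If $d_a\ge1$, call the level \emph{full}, and split its rows into $d_a$ groups of size $1/\rho_a$. All levels $a\ge1$ are full. The rows of all the other levels form one \emph{shared group}. Their densities add up to at most one, because $d_a\le1/2$ there and $d_{a/2}\le d_a/2$.

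Independently for each column and each group, select at most one row of the group, taking each row of level $a$ with probability $\rho_a$. Put independent uniform signs in the selected positions and zeros elsewhere. This defines $\bPhi$. Summing (\ref{ma}) and using $J\le\lambda$ shows that the number of rows satisfies
\begin{equation}\label{rows}
M\le C\,\frac{KL}{\mu}\Big(1+\frac{\log K}{\log(e/\mu)}\Big).
\end{equation}

\subsection{Convex optimization}

Let $a_i$ be the level of row $i$, and let $\omega_i=1/(sm_{a_i})$. Define
\[
G(e)=\sum_i\omega_i(|e_i|-a_i)_+,\qquad\|e\|_*=\sqrt s\,\inf\{t>0:G(e/t)\le1\}.
\]
This is a norm, and it is monotone in $|e|$. We recover $\theta$ by
\begin{equation}\label{lp}
\hat\theta\in\arg\min_z\ \|z\|_1+4C_0\sqrt K\,\|y-\bar Az\|_* .
\end{equation}
This is a linear program, since $\|e\|_*\le t\sqrt s$ is equivalent to $\sum_i\omega_i(|e_i|-ta_i)_+\le t$. It does not use $\delta$, $\tau$ or any statistics of the errors.

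Let $\sigma(\theta)$ be $K^{-1/2}$ times the $\ell_1$ distance from $\theta$ to the $K$-sparse vectors. The true dictionary enters through
\[
H=\max_{0<\|\theta\|_0\le K}\frac{\|\Psi\theta\|_1}{\sqrt K\|\theta\|_2}\le2\sqrt{N/K}.
\]

\begin{theorem}[sufficient condition]\label{upper}
Fix an orthogonal matrix $\bPsi$ and an error $E_2$ with $\|E_2\|_{2\to2}\le\tau\le1$. Then draw $\bPhi$ as above. With probability at least $1-K/(eN)$, the following holds simultaneously for all $\theta$, $\zeta$, $\delta$ and $|E_1|\le\delta|\bPhi|$. Every solution of (\ref{lp}) with the data (\ref{model}) satisfies
\begin{equation}\label{guarantee}
\|\hat\theta-\theta\|_2\le\sigma(\theta)+C(\tau+\delta+\delta\mu H)\big(\|\theta\|_2+\sigma(\theta)\big)+C\|\zeta\|_* .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Steps 1--4 work for any power of four $s\ge K$, once $\eta_0$ is small enough and $C_1$ is large enough. The constants in their norm bounds do not depend on $s$ or $C_1$. We fix $C_0$ in Step 5.

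Let $T_i$ be the support of row $i$. It contains each column independently with probability $\rho_{a_i}$. For every full level $a$ and every column $j$,
\begin{equation}\label{deg}
\sum_{i:\,a_i=a,\ j\in T_i}\omega_i=a/s .
\end{equation}
By (\ref{ma}), $m_a\ge1$ at all levels, and
\begin{equation}\label{exp}
e^{\lambda/m_a}\le\eta^{-1/4}\quad(a\ge1),\qquad\lambda a/m_a\le\max\{1,a^2\}\quad(\text{all }a).
\end{equation}
Convexity of $G$ and $G(0)=0$ give, for $t>0$,
\begin{equation}\label{gauge}
t\sqrt s\min\{1,G(e/t)\}\le\|e\|_*\le t\sqrt s\max\{1,G(e/t)\}.
\end{equation}

The indicators $|\bPhi_{ij}|$ describe independent balls thrown into bins, so they are negatively associated \cite{DR}. In particular,
\begin{equation}\label{NA}
\E\prod_if_i(T_i)\le\prod_i\E f_i(T_i)
\end{equation}
whenever the $f_i$ are nonnegative and either all nondecreasing or all nonincreasing under inclusion.

Suppose that $W_i\ge0$ is a function of row $i$, whose law is that of a variable $W^{(a)}$ for all rows of level $a$. Suppose also that $\E[e^{tW_i}\mid T_i]$ is nondecreasing in $T_i$ for $t>0$. Then (\ref{NA}), the inequality $e^z-1\le ze^z$ and Markov's inequality give
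\begin{equation}\label{tail}
\Pr\Big\{\sum_i\omega_iW_i>\Gamma+t\Big\}\le e^{-\lambda st},\qquad
\Gamma=\frac1\eta\sum_a\E\big[W^{(a)}e^{\lambda W^{(a)}/m_a}\big].
\end{equation}

\emph{Step 1: large coordinates.} Put $\varepsilon=1/2000$. Fix a power of two $\beta\in[1,\sqrt s]$ and a set $S$ of at most $s/\beta^2$ columns. Define
\[
W_i(S,\beta)=\big(|T_i\cap S|-1-a_i\beta^{-5/4}\big)_+
\]
when $a_i\ge1$, and set it to zero otherwise. At level $a$, the variable $|T_i\cap S|$ is binomial with mean at most $\eta a/\beta^2$. Hence
\[
\Pr\{|T_i\cap S|=l\}\le(e\eta\beta^{-3/4})^l\,(a\beta^{-5/4}/l)^l .
\]
Only values $l\ge2$ with $l>a\beta^{-5/4}$ contribute to $W_i$. For each $l$, the last factor has sum at most two over these levels. By (\ref{exp}),
\[
\Gamma\le\frac2\eta\sum_{l\ge2}l\,(e\eta^{3/4}\beta^{-3/4})^l\le C\sqrt\eta\,\beta^{-3/2}\le\varepsilon\beta^{-3/2}/14
\]
for $\eta_0$ small. The number of sets $S$ is at most $(e(1+N\beta^2/s))^{s/\beta^2}\le\exp(CsL\beta^{-3/2})$. Apply (\ref{tail}) with $t=\varepsilon\beta^{-3/2}/14$, and sum over $S$ and $\beta$. The numbers $s\beta^{-3/2}$ form a geometric sequence and are all at least one. So for $C_1$ large, the event
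\[
\Omega=\Big\{\sum_i\omega_iW_i(S,\beta)\le\varepsilon\beta^{-3/2}/7\ \text{ for all such }\beta,S\Big\}
\]
has probability at least $1-e^{-2L}$.

Assume $\Omega$. Let $x$ be any vector with $\|x\|_2^2\le s$ whose nonzero entries have modulus at least one. The sets $S_\beta=\{j:|x_j|\ge\beta\}$ have size at most $s/\beta^2$. Define
\[
p_i=\max_{j\in T_i}|x_j|,\qquad r_i=|\bPhi_i||x|-p_i,\qquad q_i=(r_i-13a_i)_+ ,
\]
with $p_i=0$ for an empty row. Then
\[
r_i=\int_0^\infty\big(|T_i\cap\{j:|x_j|\ge t\}|-1\big)_+\,dt\le2\sum_\beta\beta\,(|T_i\cap S_\beta|-1)_+ .
\]
Since $2\sum_\beta\beta^{-1/4}\le13$ and $2\sum_\beta\beta^{-1/2}\le7$, we obtain
\begin{equation}\label{coll}
\sum_{i:\,a_i\ge1}\omega_iq_i\le2\sum_\beta\beta\sum_i\omega_iW_i(S_\beta,\beta)\le\varepsilon .
\end{equation}

For an upper bound, use $(|\bPhi_i||x|-14a_i)_+\le(p_i-a_i)_++q_i$. By (\ref{deg}) and (\ref{coll}), its weighted sum over the levels $a\ge1$ is at most $s^{-1}\sum_j\sum_{a<|x_j|}a|x_j|+\varepsilon\le2+\varepsilon$. In the levels $a<1$, the rows containing a given column have total weight at most $2/s$. These levels therefore contribute at most $2\|x\|_1/s\le2$. Thus $G(|\bPhi||x|/14)\le1$, and
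\begin{equation}\label{peakup}
\big\||\bPhi||x|\big\|_*\le14\sqrt s .
\end{equation}

For a lower bound, use $|\bPhi_ix|\ge p_i-r_i$ and the superadditivity of $t\mapsto(t-14a_i)_+$ on $[0,\infty)$. They give
\[
(|\bPhi_ix|-a_i)_+\ge(p_i-14a_i)_+-q_i\ge\sum_{j\in T_i}(|x_j|-14a_i)_+-2q_i .
\]
If $|x_j|\ge28$, there is a level $a\ge1$ in $(|x_j|/56,|x_j|/28]$, and it satisfies $a(|x_j|-14a)\ge x_j^2/112$. So if all nonzero entries of $x$ have modulus at least 28, then (\ref{deg}) and (\ref{coll}) give
\begin{equation}\label{peaklow}
G(\bPhi x)\ge\frac{\|x\|_2^2}{112s}-2\varepsilon .
\end{equation}

\emph{Step 2: upper bounds for a fixed vector.} Fix $z$ with $\|z\|_\infty\le1$ and $\|z\|_2^2\le s$. Let $z^a$ keep the entries of modulus at most $a$. Put
\[
g_i=|\bPhi_i||z-z^{a_i}|,\qquad Z_i=\bPhi_iz^{a_i},\qquad Z_i'=|\bPhi_i||z^{a_i}|-\rho_{a_i}\|z^{a_i}\|_1 .
\]
Then
\begin{equation}\label{split}
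|\bPhi_iz|\le g_i+|Z_i|,\qquad|\bPhi_i||z|\le g_i+(Z_i')_++a_i\eta\|z\|_1/s .
\end{equation}

We first bound $G(g)\le\sum_i\omega_ig_i$. By (\ref{deg}), the full levels contribute at most two. The shared group contributes $s^{-1}\sum_j|z_j|V_j$. Here $V_j=1/m_a$ if column $j$ selects a row of a level $a<|z_j|$ in that group, and $V_j=0$ otherwise. The $V_j$ are independent, and $\E V_j\le2|z_j|$.

If $a=2^{-l}$ and $m_a<\sqrt\lambda$, then (\ref{ma}) gives $\sqrt\lambda<2^{l/4}$. In that case $d_a\le2^{-3l/4}$ and $\lambda/m_a^2\le l$. Consequently
\[
\E e^{\lambda V_j^2/4}\le e^{1/4}+\sum_{l\ge1}2^{-3l/4}e^{l/4}\le C .
\]
So $V_j$ is subgaussian, with $\log\E e^{tV_j}\le t\E V_j+Ct^2/\lambda$ \cite[Ch.~2]{V}. Taking $t=\lambda|z_j|$ yields $\E\exp(\lambda\sum_j|z_j|V_j)\le e^{C\lambda s}$. Hence $G(g)\le C$ except with probability $e^{-\lambda s}$.

Next let $W_i$ be $(|Z_i|-3a_i)_+$ for all $i$, or $(Z_i'-3a_i)_+$ for all $i$. Both choices have the monotonicity needed for (\ref{tail}). For the first choice, this follows from Jensen's inequality applied to the signs. We use Bennett's inequality \cite[Ch.~2]{V} in the following form. A sum of independent centered variables, each bounded in modulus by $u$ and with total variance at most $v$, exceeds $t>0$ with probability at most $(ev/(ut))^{t/u}$. At level $a$ we may take $u=\min\{a,1\}$ and $v=\eta a$. Thus, for $t\ge0$,
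\begin{align*}
\Pr\{W^{(a)}>ta\}&\le2(\eta/a)^3\big(e/(3+t)\big)^{3+t}&&(a<1),\\
\Pr\{W^{(a)}>t\}&\le2\eta^{3a+t}&&(a\ge1).
\end{align*}
By (\ref{exp}), the expectation in $\Gamma$ is at most $\E[W^{(a)}e^{W^{(a)}/a}]\le Ca(\eta/a)^3$ for $a<1$. For $a\ge1$ it is at most
\[
2\sum_{l\ge0}(l+1)\eta^{-(l+1)/4}\eta^{3a+l}\le C\eta^{2a}.
\]
Summing over the levels gives $\Gamma\le C$. So $G(Z/3)\le C$ and $G(Z'_+/3)\le C$, each except with probability $e^{-\lambda s}$.

Now fix any $x\ne0$. Scale it to have $\|x\|_2^2=s$, and split its entries at modulus one. Apply (\ref{peakup}) to the large entries. Apply (\ref{split}), (\ref{gauge}) and $\|(a_i)_i\|_*\le\sqrt s$ to the small entries. On $\Omega$, outside an event of probability $3e^{-\lambda s}$, we get
\begin{equation}\label{fixup}
\|\bPhi x\|_*\le C_2\|x\|_2,\qquad\big\||\bPhi||x|\big\|_*\le C_2\|x\|_2+\eta\|x\|_1/\sqrt s,
\end{equation}
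where $C_2\ge1$ is absolute.

\emph{Step 3: a lower bound for a fixed vector.} Fix $x$ with $\|x\|_2^2=s$. Let $z$ keep its entries of modulus less than 28, and put $\gamma=1/(400C_2)$.

Suppose first that $\|z\|_2\le\gamma\sqrt s$. Then $\|x-z\|_2^2\ge3s/4$, so (\ref{peaklow}) gives $G(\bPhi(x-z))\ge1/200$. Applying (\ref{gauge}), and (\ref{fixup}) to $z$, gives $\|\bPhi x\|_*\ge\sqrt s/400$.

Otherwise, put $t=\sqrt{32s}/\|z\|_2\le6/\gamma$ and $w=tz$. Then $\|w\|_2^2=32s$ and $\|w\|_\infty\le D:=168/\gamma$. Call row $i$ \emph{loaded} if $a_i\le D$ and $\sum_{j\in T_i}w_j^2\ge8a_i^2$. Let $\pi_a$ be the probability of this at level $a$. We claim that
\begin{equation}\label{load}
\sum_{a\le D}a\pi_a/\eta\ge1/18 .
\end{equation}
Suppose that the entries with $|w_j|\le3\eta$ have squared norm at least $16s$. Their contribution to $\sum_{j\in T_i}w_j^2$ at level $\eta$ has mean $m\ge16\eta^2$, and second moment at most $m^2+9\eta^2m\le2m^2$. The Paley--Zygmund inequality gives $\pi_\eta\ge1/8$.

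In the remaining case, the entries with $|w_j|>3\eta$ have squared norm at least $16s$. Let $n_a$ count the entries with $|w_j|\ge3a$. Since $\rho_an_a\le4$, we have $\pi_a\ge1-e^{-\rho_an_a}\ge\rho_an_a/8$ for $a\le D$. Each entry with $|w_j|>3\eta$ has a level in $(|w_j|/6,|w_j|/3]$, because $|w_j|/3<2\sqrt s$. The left side of (\ref{load}) is therefore at least $\sum_{a\le D}a^2n_a/(8s)\ge16/(8\cdot36)$. This proves the claim.

Condition on the supports. In a loaded row, $t\bPhi_ix$ is a Rademacher sum of variance at least $8a_i^2$. By Paley--Zygmund, its modulus is at least $2a_i$ with probability at least $1/12$. Define
\[
U=\sum_{i:\,a_i\le D}\omega_ia_i\,1\{|t\bPhi_ix|\ge2a_i\}\le G(t\bPhi x).
\]
For these rows, $\chi_i=\lambda s\omega_ia_i/D^2$ is at most one, by (\ref{exp}). Average over the signs, and then use (\ref{NA}) and (\ref{load}):
\[
\E e^{-\lambda sU/D^2}\le\E\prod_{i:\,a_i\le D}\Big(1-\frac{\chi_i}{24}1\{i\text{ is loaded}\}\Big)\le e^{-\lambda s/(432D^2)} .
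\]
Hence $U\ge1/864$ except with probability $e^{-\lambda s/(864D^2)}$, and (\ref{gauge}) gives $\|\bPhi x\|_*\ge\sqrt s/(864t)$.

In both cases, on $\Omega$ and outside an event of probability $3e^{-c\lambda s}$,
\begin{equation}\label{fixlow}
\|\bPhi x\|_*\ge c_2\|x\|_2,
\end{equation}
where $c_2\in(0,1)$ is absolute.

\emph{Step 4: all sparse vectors.} In the unit sphere of each coordinate subspace of dimension at most $s$, take a net of radius $c_2/(4C_2)$. These nets can be chosen with at most $e^{CsL}$ points in total. For each net point $\theta$, apply (\ref{fixup}) to $\bPsi\theta$, $E_2\theta$ and $\Psi\theta$, and apply (\ref{fixlow}) to $\bPsi\theta$. For $C_1$ large, the total failure probability, including that of $\Omega$, is at most $2e^{-2L}\le K/(eN)$.

The left sides of these bounds are seminorms in $\theta$. The maximum of a seminorm on a sphere is at most twice its maximum on the net. With the triangle inequality for the lower bound, we obtain
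\begin{align}
\tfrac12c_2\|\theta\|_2\le\|\bar A\theta\|_*&\le2C_2\|\theta\|_2&&(\|\theta\|_0\le s),\label{rip}\\
\|\bPhi E_2\theta\|_*+\delta\big\||\bPhi||\Psi\theta|\big\|_*&\le C(\tau+\delta+\delta\mu H)\|\theta\|_2&&(\|\theta\|_0\le K).\label{noise}
\end{align}

\emph{Step 5: decoding.} Split any vector $v$ into blocks $v_0,v_1,\dots$ of $s$ entries, in order of decreasing modulus. Then $\sum_{l\ge1}\|v_l\|_2\le\|v\|_1/\sqrt s$. So (\ref{rip}) gives
\[
\|v\|_2\le C_0\big(\|\bar Av\|_*+\|v\|_1/\sqrt s\big),\qquad C_0:=1+4C_2/c_2 .
\]
Since $s\ge16C_0^2K$, it follows that
\begin{equation}\label{nsp}
4\sqrt K\|v\|_2\le\|v\|_1+4C_0\sqrt K\|\bar Av\|_* .
\end{equation}
Take $v=\hat\theta-\theta$ and $e=y-\bar A\theta$. Separating the $K$ largest entries of $\theta$ shows that
\[
\|\hat\theta\|_1-\|\theta\|_1\ge\|v\|_1-2\sqrt K\|v\|_2-2\sqrt K\sigma(\theta).
\]
By the optimality of $\hat\theta$, the right side of (\ref{nsp}) is therefore at most $2\sqrt K(\|v\|_2+\sigma(\theta)+4C_0\|e\|_*)$. Thus
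\[
\|v\|_2\le\sigma(\theta)+4C_0\|e\|_* .
\]
Finally, $e=\bPhi E_2\theta+E_1\Psi\theta+\zeta$, and $|E_1\Psi\theta|\le\delta|\bPhi||\Psi\theta|$. Split $\theta$ into ordered blocks of $K$ entries. Their Euclidean norms add up to at most $\|\theta\|_2+\|\theta\|_1/\sqrt K\le2\|\theta\|_2+\sigma(\theta)$. Applying (\ref{noise}) to each block proves (\ref{guarantee}).
\end{IEEEproof}

The parameter $\mu$ trades measurements for robustness. A smaller $\mu$ gives more rows, each of them sparser, and reduces the term $\delta\mu H$. The sampling error and the signal may be chosen after $\bPhi$ is known. The representation error must be fixed beforehand.

\section{Examples}\label{s5}

\subsection{Wavelet bases}

\begin{corollary}[sharp number of measurements]\label{sharp}
There is an absolute constant $\kappa_0$ with the following property. Fix $\kappa\ge\kappa_0$, and let $M^*$ be the least $M$ with $R_\Psi(M,K,\delta)\le\kappa\delta$. For every orthogonal $\Psi$,
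\[
M^*\le C\min\{N,\sqrt{KN}\log N\}.
\]
If $\Psi$ is of wavelet type with width $b$ and $0<\delta<c_b/\kappa$, then
\[
M^*\ge c_b\kappa^{-2}\min\{N,\sqrt{KN}\log K\}.
\]
If moreover $K\ge N^\alpha$, the two bounds agree up to a factor depending only on $b$, $\kappa$ and $\alpha$.
\end{corollary}

\begin{IEEEproof}
Take $E_2=0$ and $\mu=\sqrt{K/N}$ in Theorem \ref{upper}. Then $\mu H\le1$ and $\log(e/\mu)\ge L/2$. So the error is $O(\delta)$, and (\ref{rows}) is $O(\sqrt{KN}\log N)$. The choice $\bPhi=I$ gives error at most $\delta$ with $N$ rows. The lower bound is the term $\sqrt Y$ in Theorem \ref{lower}(a).
\end{IEEEproof}

For $K=\sqrt N$, for instance, the number of measurements rises from order $N^{1/2}\log N$ to order $N^{3/4}\log N$. For $K\ge N/\log^2N$, only a constant compression ratio is possible at this accuracy.

\begin{corollary}[error for a given number of measurements]\label{law}
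If $\Psi$ is of wavelet type with width $b$ and $M\ge CK\log^2N$, then
\[
c_b\min\Big\{1,\ \delta+\delta\frac{\sqrt{KN}}M\Big\}\le R_\Psi(M,K,\delta)\le C\min\Big\{1,\ \delta+\delta\frac{\sqrt{KN}\log^2N}M\Big\}.
\]
The upper bound holds for every orthogonal $\Psi$.
\end{corollary}

\begin{IEEEproof}
The lower bound is in Theorem \ref{lower}(a). For the upper bound, take
\begin{equation}\label{mu}
\mu=\max\{\sqrt{K/N},\ CK\log^2N/M\}.
\end{equation}
Then (\ref{rows}) allows at most $M$ rows, and Theorem \ref{upper} applies with $E_2=0$. The zero decoder has relative error one.
\end{IEEEproof}

\subsection{Canonical basis with both uncertainties}

Let $\bPsi=I$, $\zeta=0$ and $M\ge CK\log^2N$. Here $H\le1+\tau\sqrt{N/K}$. Fix any $E_2$ satisfying (\ref{tol}), and choose $\mu$ by (\ref{mu}). With the probability stated in Theorem \ref{upper}, the relative error on all $K$-sparse vectors is at most
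\[
C\Big(\delta+\tau+\delta\tau\frac{\sqrt{KN}\log^2N}{M}\Big).
\]
Conversely, the rank-one error $E_2=\tau N^{-1/2}\one e_1^T$ forces relative error at least $c\min\{1,\delta\tau\sqrt{KN}/M\}$, by Theorem \ref{lower}(b). This holds for every sampling matrix and decoder, even if $E_2$ is disclosed. So the product $E_1E_2$ in (\ref{total}) cannot be dropped as a second-order term. For small errors, it dominates both first-order terms once $\min\{\delta,\tau\}$ is much larger than $M/\sqrt{KN}$.

\section{Conclusion}\label{s6}

Under worst-case entrywise sampling errors, the cost of CS depends polynomially on the signal length for wavelet bases of full depth. For $K\ge N^\alpha$ and small $\delta$, an error of a fixed large multiple of $\delta$ takes $\Theta(\min\{N,\sqrt{KN}\log N\})$ measurements. In this range, wavelets are the hardest orthonormal bases up to constants. One sparse random design with $O(\sqrt{KN}\log N)$ rows and a linear program serve any fixed basis. Two gaps remain: the factor $\log N/\log K$ in Corollary \ref{sharp} when $K=N^{o(1)}$, and the logarithmic factor in Corollary \ref{law}.

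\end{document}
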